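# Frontier Smoothing and the Iterated DEA Bootstrap: An $h^2$ Coverage Error That Survives Calibration, and How to Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap of Kneip, Simar and Wilson for data envelopment analysis (DEA) smooths the estimated frontier with a bandwidth $h$, and was designed to be cheap enough to iterate. We ask what iteration achieves. We assume a $C^2$ frontier with positive definite Hessian, and a density that is positive and continuous at the frontier point of interest. The smoothing parameters are non-random, Monte Carlo error is ignored, and $h$ is small and either fixed or tending to zero slowly enough. The estimation errors at successive levels of the nested bootstrap then behave like a moving average with coefficient $-h^2$. The leading coverage error is $h^2$ times a constant that depends only on the dimension and the nominal level. Calibrating each tail any fixed number of times leaves this term unchanged, and lengthens the interval by a fraction of about $h^2$ per round. Calibrating a common two-sided level changes the constant in the first round only, and the new constant is non-zero outside a discrete set of levels. By contrast, stretching the ordinary bootstrap distribution about its lightly trimmed mean by the factor $1+h^2$ removes the term, with no additional linear programs.

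## 1 Introduction

Data envelopment analysis (DEA) estimates the efficiency of a firm by its distance to the convex, free disposal hull of a sample. The limiting distribution of the estimator was found by Gijbels et al. (1999) for one input and one output, and by Jeong and Park (2006) and Kneip et al. (2008) in higher dimensions. It involves the unknown curvature of the frontier, so inference usually relies on a bootstrap.

Kneip et al. (2008) obtained a consistent full-sample bootstrap by smoothing both the data and the estimated frontier. Kneip, Simar and Wilson (2009), hereafter KSW, kept the frontier smoothing, which is governed by a bandwidth $h$, and made the resampling much cheaper. This allowed them to iterate the bootstrap, as Simar and Wilson (1999) had suggested for an earlier scheme. They use the inner loop to choose $h$, and propose using it also to adjust the nominal level. Iteration remains expensive: they report about 19 hours for one interval with 1,000 firms and four variables.

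The case for iterating comes from regular problems, where each round of calibration reduces the order of the coverage error (Beran, 1987; Loh, 1987; Hall and Martin, 1988). For the KSW bootstrap, the theory known to us stops at consistency of the non-iterated version. This paper asks whether the inner loop can correct the error caused by frontier smoothing.

We answer the question for a smooth, strictly curved frontier, with $h$ small but not vanishing too quickly. Section 2 gives the precise conditions. Write $T_j$ for the estimation error at the $j$th level of resampling, where level 0 is the real sample. We show that, after scaling,

$$T_0\approx b+e_0,\qquad T_j\approx b+e_j-h^2e_{j-1}\quad(j\ge1),\tag{1.1}$$

where $b$ is a constant and the $e_j$ are nearly independent, centered and identically distributed. Four results follow.

1. The coverage error has an explicit leading term proportional to $h^2$. Calibrating the two tails separately, to any fixed depth, does not change it (Theorem 4.1).
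2. Calibrating a single two-sided level, as KSW propose, changes the coefficient of $h^2$ once. Except at isolated nominal levels it does not remove it (Theorem 4.2).
3. Stretching the first-level bootstrap distribution by $1+h^2$ removes the term in each tail (Theorem 5.1).
4. On a geometric grid of bandwidths in this range, the KSW criterion for $h$ selects the smallest with probability tending to one (Corollary 5.2).

Difficulties with iteration are known in other non-regular problems. Cheung et al. (2005) develop a special iteration scheme for the $m$ out of $n$ bootstrap. Shao and Politis (2013), following Kiefer and Vogelsang (2005), correct subsampling by keeping the bandwidth in the limit theory, and remark that iterated subsampling need not help. We take the same view of $h$. Our correction also resembles the finite-population correction for subsampling (Politis et al., 1999). Cavaliere et al. (2024) show that a double bootstrap can repair a randomly shifted bootstrap distribution when the second level reproduces the behavior of the first. By (1.1), this fails here at order $h^2$.

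Section 2 describes the model and the iterated bootstrap. Section 3 proves (1.1), Section 4 derives the coverage probabilities, and Section 5 treats the correction and the choice of $h$. Section 6 concludes. A coupling argument is given in the Appendix.

## 2 DEA Estimators and the Iterated Bootstrap

### 2.1 The model

Let $\Psi\subset\mathbb R^p_+\times\mathbb R^q_+$ be the set of feasible input-output pairs, and put $d=p+q-1$. Fix $(x_0,y_0)$ with strictly positive components. Its input efficiency is $\theta_0=\inf\{\theta\mid(\theta x_0,y_0)\in\Psi\}$.

We use the coordinates of KSW. Let $u=x'x_0/|x_0|$. Let $z\in\mathbb R^d$ consist of the coordinates of $x$ along an orthonormal basis of $x_0^\perp$, followed by $y-y_0$. The frontier is $g(z)=\inf\{u\mid(z,u)\in\Psi\}$, and $\theta_0=g(0)/|x_0|$.

**Assumption 2.1.** *$\Psi$ is closed and convex, and inputs and outputs are strongly disposable.*

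**Assumption 2.2.** *$g$ is twice continuously differentiable near $0$, $g(0)>0$, and $g''(0)$ is positive definite.*

**Assumption 2.3.** *The sample $\mathcal Z_0=\{(Z_i,U_i)\}_{i=1}^n$ is iid with a density $f$ on $\Psi$. As a function on $\Psi$, $f$ is continuous at $(0,g(0))$, with value $f_0>0$.*

Let $S$ be the convex set of slopes $s$ for which $u-s'z$ is non-decreasing in $x$ and non-increasing in $y$. By linear programming duality, the DEA frontier of a sample is

$$\hat g(z)=\sup\{L(z)\mid L\text{ affine},\ \nabla L\in S,\ L(Z_i)\le U_i\ \forall i\},\tag{2.1}$$

and the efficiency estimate is $\hat\theta=\hat g(0)/|x_0|$.

Clearly $0\in S$. By disposability, $\nabla g(z)\in S$ for $z$ near $0$. Since $g''(0)$ is invertible, $\nabla g(0)$ is an interior point of $S$.

### 2.2 Resampling and calibration

Given non-random $h,\tau\in(0,1)$, KSW produce a resample $\mathcal Z^*$ from a sample $\mathcal Z$ as follows.

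**Algorithm #1:**

[1] Compute $\hat\delta_i=\hat g(Z_i)/U_i$ for each $i$.

[2] Form the smoothed frontier $\hat g^{(h)}(z)=\hat g(0)+h^2[\hat g(z/h)-\hat g(0)]$.

[3] Repeat the following $n$ times independently. Draw an index $i$ uniformly. Set $\delta^*=\hat\delta_i$ if $\hat\delta_i<1-\tau$, and otherwise draw $\delta^*$ uniformly from $[1-\tau,1]$. Add $(Z_i,\hat g^{(h)}(Z_i)/\delta^*)$ to $\mathcal Z^*$.

Step [2] requires extrapolation where $\hat g(z/h)=\infty$. We extrapolate only there, following the opening of Section 4.3 of KSW rather than their screening formula (4.10). We allow any non-negative extension with the *ray property*: $t\mapsto[\hat g(tz)-\hat g(0)]/t$ is non-decreasing on $(0,\infty)$ for every $z$. Linear extrapolation along rays, truncated at zero, is an example. If $\hat g$ is not finite near $0$, any measurable convention may be used.

Let $\mathcal Z_{j+1}$ be a resample from $\mathcal Z_j$, and let $\hat\theta_j$ be the estimate computed from $\mathcal Z_j$. Define

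$$T_0=\hat\theta_0/\theta_0-1,\qquad T_j=\hat\theta_j/\hat\theta_{j-1}-1\quad(j\ge1).$$

An interval $J$ for $T_0$ gives the confidence interval $\{\theta\mid\hat\theta_0/\theta-1\in J\}$. Write $T^*$ for the relative error of a resample from a generic sample $\mathcal Z$, and $\Pr_{\mathcal Z}$ for the exact resampling probability. Let $c_1(\beta;\mathcal Z)$ be the $\beta$-quantile of $T^*$.

*Tailwise calibration* defines, for $k\ge1$,

$$c_{k+1}(\beta;\mathcal Z)=c_k(\beta^*;\mathcal Z),\qquad\beta^*=\inf\{\beta'\mid\Pr\nolimits_{\mathcal Z}(T^*\le c_k(\beta';\mathcal Z^*))\ge\beta\},$$

and uses the interval $I_k(\alpha)=[c_k(\alpha/2),c_k(1-\alpha/2)]$.

*Joint calibration* starts from $J_1=I_1$. With $\hat\alpha_k(\alpha;\mathcal Z)=\Pr_{\mathcal Z}(T^*\notin J_k(\alpha;\mathcal Z^*))$, it defines

$$J_{k+1}(\alpha;\mathcal Z)=J_k(\alpha^*;\mathcal Z),\qquad\alpha^*=\inf\{\alpha'\mid\hat\alpha_k(\alpha';\mathcal Z)\ge\alpha\}.$$

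Infima are over $(0,1)$, with $\inf\emptyset=1$. We set $c_k(0)=-\infty$, $c_k(1)=\infty$, $J_k(0)=[-\infty,\infty]$ and $J_k(1)=\emptyset$. All these objects are monotone in the nominal level. The argument $\mathcal Z$ is omitted when it is $\mathcal Z_0$.

Thus $J_1$ is the basic KSW interval, $\hat\alpha_1$ is the size estimate in their Algorithm #2, and $J_2$ is their calibrated interval.

### 2.3 The range of smoothing parameters

As in KSW, $\tau=\tau_n$ satisfies the following condition.

**Assumption 2.4.** *$\tau\to0$ and $n^{-2/(d+2)}/\tau\to0$.*

The remaining approximation errors are measured by

$$\omega_n=\tau+\frac{n^{-2/(d+2)}}{\tau}+\sup\big\{\|g''(z)-g''(0)\|+|f(z,u)-f_0|\big\},$$

where the supremum is over $|z|\le\tau^{1/4}$ and $0\le u-g(z)\le\tau^{1/4}$. Assumptions 2.1–2.4, which are in force throughout, give $\omega_n\to0$.

A statement holds **in the smoothing range** if there are $\vartheta>0$, $h_0>0$ and $n_0$ such that it holds whenever

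$$n\ge n_0\quad\text{and}\quad\omega_n^{\vartheta}\le h\le h_0.\tag{2.2}$$

The constants may depend on the model, on the sequence $\tau_n$, and on the fixed quantities in the statement. Every small fixed $h$ eventually lies in this range. If $g''$ and $f$ are Hölder continuous and $\tau$ has the order $n^{-2/(3(d+2))}$ recommended by KSW, then so does $h=n^{-a}$ for every small $a>0$.

## 3 A Re-characterization of the Nested Samples

### 3.1 The idea, and some conventions

In suitable local coordinates the true frontier is $|w|^2$. Its DEA estimate is $|w|^2+\xi(w)$, where $\xi$ is a stationary random field with mean $b$. Up to a vertical translation, step [2] turns this into $|w|^2+h^2\xi(w/h)$.

The last term oscillates rapidly, so the next DEA estimate responds mainly to its average, $h^2b$. But the target in the bootstrap world is its value at the origin, $h^2\xi(0)$. The difference is the moving-average term in (1.1).

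To prove a statement in the smoothing range, it suffices to prove that it holds eventually along every sequence of pairs $(n,h)$ with

$$n\to\infty,\qquad h\to0,\qquad\omega_n=O(h^N)\ \text{ for every }N.\tag{3.1}$$

Indeed, otherwise there are counterexamples $(n_m,h_m)$ with $n_m\ge m$ and $\omega_{n_m}^{1/m}\le h_m\le1/m$, and these satisfy (3.1). All proofs are carried out along such a sequence.

Put $\eta=h^2$ and $\ell=\log(1/h)$. We use the following terms.

- A number is *negligible* if it is $O(h^N)$ for every $N$.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.
- A random variable is negligible if w.o.p. it is bounded in absolute value by a negligible number.
- $V=O^*(h^a)$ means that $|V|\le h^{a'}$ w.o.p. for every $a'<a$. This notation absorbs powers of $\ell$.

By Markov's inequality, any conditional probability of an event of negligible probability is negligible.

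### 3.2 The local hull

A pair $(w,v)\in\mathbb R^d\times\mathbb R$ represents a point at height $v$ above the paraboloid $|w|^2$. For a locally finite set $\mathcal P$ of such pairs, let $\kappa(\mathcal P,w_0)$ be the supremum of those $a$ for which some $s\in\mathbb R^d$ satisfies

$$a+s'(w-w_0)\le|w-w_0|^2+v\tag{3.2}$$

at every $(w,v)\in\mathcal P$ with $|w-w_0|\le\ell$. This is the height at $w_0$ of the lower convex hull of the nearby points.

Let $c=1/(16d+8)$. Call $\mathcal P$ *full at $w_0$* if:

- its points with $|w-w_0|\le2\ell$ have $v\ge-1$; and
- for each of the $2^d$ choices of signs, it has a point with $v\le c^2\ell^2$ and $c\ell\le\pm(w-w_0)_i\le2c\ell$ for all $i$.

The next lemma is a localization of the kind used for paraboloid hull processes by Calka et al. (2013).

**Lemma 3.1.** *Let $\ell$ be large and let $\mathcal P$ be full at $w_0$.*

*(i) The supremum is attained at a pair with $-1\le a\le\ell^2/4$ and $|s|\le\ell/4$. This pair satisfies (3.2) whenever $v\ge\ell^2$, and whenever $|w-w_0|\ge\ell$ and $v\ge-1$.*

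*(ii) Suppose $\mathcal P'$ is also full at $w_0$, and each point of either set with $|w-w_0|\le\ell$ and $v\le\ell^2$ is within distance $\zeta\le1$ of a point of the other. Then $|\kappa(\mathcal P,w_0)-\kappa(\mathcal P',w_0)|\le4\ell\zeta$.*

**Proof:** The pair $(-1,0)$ is feasible. For any feasible pair, the point whose signs match those of $s$ gives $a+c\ell|s|\le(4d+1)c^2\ell^2$. Hence the feasible pairs with $a\ge-1$ form a compact set and obey the stated bounds. The rest of (i) follows from $a+s'(w-w_0)\le\ell^2/4+\ell|w-w_0|/4$.

For (ii), the difference between the two sides of (3.2) is $4\ell$-Lipschitz in $(w,v)$ on $|w-w_0|\le\ell+1$. By (i), the optimal pair for either set therefore becomes feasible for the other when $a$ is lowered by $4\ell\zeta$. ∎

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$. Divide $\mathbb R^d$ into cubes of side $c\ell/4$. For each fixed $N$, w.o.p.

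$$\text{every cube within }h^{-N}\text{ of the origin carries a point of }\Pi\text{ with }1\le v\le c^2\ell^2/2,\tag{3.3}$$

because one cube fails with probability at most $\exp(-c'\ell^{d+2})$ for some $c'>0$. These points meet the second requirement for fullness, even if each is moved by a distance at most one.

Let $R$ be defined like $\kappa(\Pi,0)$, but without the restriction $|w|\le\ell$. Let $F$ be its distribution function and $b$ its mean. This is the standardized DEA limit law, and it depends only on $d$. By Lemma 3.1 and (3.3), $R=\kappa(\Pi,0)\le\ell^2/4$ w.o.p.

**Lemma 3.2.** *$R$ is positive and has moments of all orders. It has a positive, real-analytic density on $(0,\infty)$.*

**Proof:** We use a standard scaling argument; see Møller and Zuyev (1996). Almost surely the optimal plane passes through exactly $d+1$ points of $\Pi$, whose projections surround the origin. A tuple that surrounds the origin is the optimal one exactly when the cap between its plane and the paraboloid is empty. By the Mecke formula (Last and Penrose, 2017, Chapter 4), the optimal tuple has density proportional to $e^{-V}$ on such tuples, where $V$ is the volume of the cap.

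The map $(w,v)\mapsto(tw,t^2v)$ multiplies $R$ by $t^2$, $V$ by $t^{d+2}$, and Lebesgue measure on tuples by $t^{(d+1)(d+2)}$. So $V$ is Gamma$(d+1)$ and is independent of the scale-invariant variable $W=RV^{-2/(d+2)}$. Moreover $W$ is positive. It is bounded because $R$ is at most the depth of the cap.

The density of $\log V$ is positive on $\mathbb R$, and is bounded and analytic on the strip $|\operatorname{Im}x|<1$. Hence the independent sum $\log R=\frac{2}{d+2}\log V+\log W$ has a positive analytic density. ∎

### 3.3 Perturbing the frontier

Let $\mathcal B=\{|w|\le\ell\}$. For an intensity $\Lambda:\mathcal B\times\mathbb R\to[0,1]$, let $\Pi_\Lambda$ be the corresponding Poisson process, and put $P_r(\Lambda)=\Pr(\kappa(\Pi_\Lambda,0)\le r)$.

Two elementary facts will be used. First, the total variation distance between $\Pi_\Lambda$ and $\Pi_{\Lambda'}$ is at most $\int|\Lambda-\Lambda'|$. Second, if $\Lambda$ varies only on a set $D$ of finite volume, then

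$$P_r(\Lambda)=e^{-\int_D\Lambda}\sum_{i\ge0}\frac1{i!}\int_{D^i}p_i\,\Lambda^{\otimes i}.\tag{3.4}$$

Here $p_i\in[0,1]$ is the probability of the event given the $i$ points in $D$. It does not depend on the values of $\Lambda$ in $D$.

For a compactly supported distribution function $\Phi$, let $\mathcal H\Phi(r)=P_r(\Lambda)$ with $\Lambda(w,v)=\Phi(v/\eta)$. Then

$$\mathcal H[\Phi(\cdot-t)](r)=\mathcal H\Phi(r-\eta t),\qquad\|\mathcal H\Phi-\mathcal H\tilde\Phi\|_\infty\le|\mathcal B|\,\eta\,\|\Phi-\tilde\Phi\|_1.\tag{3.5}$$

In particular, $\mathcal H\Phi$ is $|\mathcal B|$-Lipschitz. If $\Phi$ is the point mass at zero, then $\|\mathcal H\Phi-F\|_\infty$ is negligible.

**Lemma 3.3.** *There are numbers $0\le Q_r\le|\mathcal B|$ and a constant $C$ with the following property. If $\Phi,\tilde\Phi$ are supported in $[-2\ell^2,2\ell^2]$ and have means $m,\tilde m$, then for all $r$,*

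$$|\mathcal H\tilde\Phi(r)-\mathcal H\Phi(r)+\eta(\tilde m-m)Q_r|\le\ell^C\eta^2\|\tilde\Phi-\Phi\|_1.$$

**Proof:** Let $\psi_\Lambda(w,v)$ be the increase in $P_r(\Lambda)$ caused by adding the point $(w,v)$ to $\Pi_\Lambda$. Let $\Lambda,\tilde\Lambda$ be the two intensities. Differentiating (3.4) along the segment between them gives the Margulis–Russo formula

$$P_r(\tilde\Lambda)-P_r(\Lambda)=\int_0^1\!\!\int(\tilde\Lambda-\Lambda)\,\psi_{\Lambda+t(\tilde\Lambda-\Lambda)}\,dw\,dv\,dt.$$

All these intensities agree with $\Lambda_0=1\{v\ge0\}$ outside the layer $|v|\le2\eta\ell^2$. Hence each $\psi$ in the integral is uniformly within $8\eta\ell^2|\mathcal B|$ of $\psi_{\Lambda_0}$.

Fix $(w,v)$ in the layer with $w\ne0$. The shear $(w_1,v_1)\mapsto(w_1,v_1-v\,w_1'w/|w|^2)$ preserves $\kappa(\cdot,0)$ and sends $(w,v)$ to $(w,0)$. It changes $\Lambda_0$ by at most $|\mathcal B|\ell|v|/|w|$ in $L^1$. Therefore

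$$|\psi_{\Lambda_0}(w,v)-\psi_{\Lambda_0}(w,0)|\le\min\{1,\ 2\eta\ell^3|\mathcal B|/|w|\}.$$

The integral of this bound over $\mathcal B$ is at most $\eta$ times a power of $\ell$. For $d=1$ this uses $\log(1/\eta)=2\ell$.

Finally, $\int(\tilde\Lambda-\Lambda)\,dv=-\eta(\tilde m-m)$ and $\int|\tilde\Lambda-\Lambda|\,dv=\eta\|\tilde\Phi-\Phi\|_1$. The result follows with $Q_r=\int_{\mathcal B}\psi_{\Lambda_0}(w,0)\,dw$. ∎

Let $\Phi_0$ be the distribution function of $\min\{\kappa(\Pi,0),\ell^2\}-b$. Its mean and its uniform distance from $F(b+\cdot)$ are negligible. Define $F_h=\mathcal H\Phi_0$, which depends only on $d$ and $h$, and the centered quantiles

$$t_\beta=F^{-1}(\beta)-b,\qquad t_{\beta,h}=F_h^{-1}(\beta)-b.$$

Comparing $\Phi_0$ with the point mass at zero in Lemma 3.3 gives

$$\|F_h-F\|_\infty=O^*(h^4).\tag{3.6}$$

Next apply the lemma to each of these two laws and its translate by $-t/\eta$, and subtract. For $0\le t\le\eta$, up to a negligible term,

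$$F_h(r+t)-F_h(r)=F(r+t)-F(r)+O(\ell^C\eta t).\tag{3.7}$$

By Lemma 3.2 and (3.7), an error $O^*(h^a)$ in the value of $F_h$, with $a>2$, causes an error $O^*(h^a)$ in the corresponding quantile. This holds uniformly over compact sets of levels in $(0,1)$. In the same way, (3.6) gives $t_{\beta,h}=t_\beta+O^*(h^4)$.

### 3.4 The moving-average representation

Choose a matrix $M$ with $M'g''(0)M=2I$. Define $\epsilon$ and $\sigma_n$ by

$$nf_0|\det M|\,\epsilon^{d+2}=1,\qquad\sigma_n=\epsilon^2/g(0).$$

Also put

$$\nu_d=\min\{2+d/2,\ 6\},\qquad\mu_d=\min\{2+d/2,\ 4\}.$$

Both exponents are at least $5/2$.

**Proposition 3.4.** *Fix $k$ and assume (3.1). The samples $\mathcal Z_0,\dots,\mathcal Z_k$ and variables $e_0,\dots,e_k\in[-\ell^2,\ell^2]$ can be constructed, adapted to a filtration $(\mathcal G_j)$, so that $\mathcal Z_{j+1}$ given $\mathcal G_j$ is a resample from $\mathcal Z_j$, and $e_0$ has law $\Phi_0$. With $e_{-1}=0$,*

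$$T_j/\sigma_n-(b+e_j-\eta e_{j-1})\ \text{ is negligible}\qquad(0\le j\le k),\tag{3.8}$$

$$\sup_x\big|\Pr(e_{j+1}\le x\mid\mathcal G_j)-F_h(b+x)\big|=O^*(h^{\nu_d})\qquad(0\le j<k).\tag{3.9}$$

**Proof:** Take independent copies $\Pi_0,\dots,\Pi_k$ of $\Pi$. Starting from $\xi_{-1}=0$, define

$$\mathcal P_j=\{(w,v)\in\Pi_j\mid v\ge\eta\,\xi_{j-1}(w/h)\},\qquad\xi_j(w)=\min\{\kappa(\mathcal P_j,w),\ell^2\}.\tag{3.10}$$

The Appendix couples these processes with the samples so that $\Pi_{j+1}$ is independent of $\mathcal G_j$ and

$$T_j/\sigma_n-[\xi_j(0)-\eta\,\xi_{j-1}(0)]\ \text{ is negligible.}\tag{3.11}$$

Setting $e_j=\xi_j(0)-b(1+\eta+\dots+\eta^j)$ gives (3.8). Let $\Phi_j$ be the distribution function of $e_j$. It remains to prove (3.9).

Each $\xi_j$ is stationary, with values in $[0,\ell^2]$. Its restrictions to sets more than $4\ell$ apart are independent. This follows by induction: the $\ell$-neighborhoods of such sets are more than $2\ell$ apart, and division by $h\le1/2$ puts them more than $4\ell$ apart.

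Given $\mathcal G_j$, the process $\mathcal P_{j+1}$ has intensity $\Lambda(w,v)=1\{v\ge\eta\xi_j(w/h)\}$. Let $\bar\Lambda=E\Lambda$. Over $\mathcal B$ the two agree outside $D=\mathcal B\times[0,\eta\ell^2]$, and $|D|\le1$.

Take a non-random function $\phi$ with $|\phi|\le1$, and split $\int_D\phi(\Lambda-\bar\Lambda)$ according to cubes of side $5\ell h$ in $w$. There are $O(h^{-d})$ terms, each centered and bounded by $\eta\ell^2(5\ell h)^d$. They fall into $2^d$ classes of mutually independent terms. Hoeffding's inequality gives, for every $m\ge1$,

$$\Big\|\int_D\phi(\Lambda-\bar\Lambda)\Big\|_{L^m}\le\chi_m:=C_m\ell^{d+2}h^{2+d/2}.\tag{3.12}$$

In (3.4), write $\Lambda^{\otimes i}-\bar\Lambda^{\otimes i}$ as a sum of $i$ products, each containing one factor $\Lambda-\bar\Lambda$. Integrate that factor against $p_i$ first, take absolute values, and bound the other factors by one. By Minkowski's inequality and (3.12), each product contributes at most $\chi_m$ in $L^m$. The exponential factor in (3.4) is handled by (3.12) with $\phi=1$. Summing over $i$,

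$$\|P_r(\Lambda)-P_r(\bar\Lambda)\|_{L^m}\le6\chi_m.$$

Apply Markov's inequality, with $m$ arbitrarily large, on a grid of mesh $h^7$ in $r\in[0,\ell^2]$. Both functions are monotone in $r$, and $P_r(\bar\Lambda)$ is $|\mathcal B|$-Lipschitz. Both vanish for $r<0$, and both differ negligibly from one at $r=\ell^2$. After recentering by (3.5), we obtain

$$\sup_x\big|\Pr(e_{j+1}\le x\mid\mathcal G_j)-\mathcal H\Phi_j(b+x)\big|=O^*(h^{\nu_d}).\tag{3.13}$$

Now suppose that $\|\Phi_j-\Phi_0\|_1=O^*(h^{\mu_d})$, which is trivial for $j=0$. By (3.5), $\|\mathcal H\Phi_j-F_h\|_\infty=O^*(h^{2+\mu_d})$. Since $2+\mu_d\ge\nu_d$, (3.13) gives (3.9) at level $j$.

Taking expectations and using (3.6) gives $\|\Phi_{j+1}-\Phi_0\|_\infty=O^*(h^{\mu_d})$. Both supports lie in $[-\ell^2,\ell^2]$, so the same bound holds in $L^1$. This completes the induction. ∎

## 4 Coverage of the Iterated Bootstrap

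Fix any exponents $2<\nu<\nu_d$ and $2<\mu<\mu_d$. In the theorems, "$\pm\,x$" denotes an error of absolute value at most $x$.

### 4.1 Tailwise calibration

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, and fix $k\ge1$ and $\alpha,\beta\in(0,1)$. In the smoothing range,*

$$\Pr(T_0\le c_k(\beta))=F\Big(b+\frac{1+(k-1)h^2}{1+kh^2}\,t_{\beta,h}\Big)\pm h^\nu,\tag{4.1}$$

*and*

$$\Pr(T_0\le c_k(\beta))=\beta-t_\beta F'(b+t_\beta)\,h^2\pm h^\mu.\tag{4.2}$$

*Moreover, with probability at least $1-h$, the length of $I_k(\alpha)$ divided by that of $I_1(\alpha)$ is $1+(k-1)h^2\pm h^\nu$.*

**Proof:** We show by induction on $i\ge1$ that, for $i+j\le k$ and uniformly over compact sets of $\beta$,

$$c_i(\beta;\mathcal Z_j)/\sigma_n=b+(1+(i-1)\eta)\,t_{\beta,h}-i\eta e_j+O^*(h^{\nu_d}).\tag{4.3}$$

For $i=1$ this follows from (3.7)–(3.9).

Assume (4.3) for $i$, and let $i+1+j\le k$. Apply (4.3) at level $j+1$, together with (3.8). Outside an event of negligible probability, the inequality $T_{j+1}\le c_i(\beta';\mathcal Z_{j+1})$ becomes

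$$(1+i\eta)\,e_{j+1}\le(1+(i-1)\eta)\,t_{\beta',h}+\eta e_j+O^*(h^{\nu_d}).$$

Bound the remainder above and below by non-random numbers, and use (3.9) and the Lipschitz property of $F_h$. The conditional probability of this inequality given $\mathcal G_j$ is

$$F_h\Big(b+\frac{(1+(i-1)\eta)\,t_{\beta',h}+\eta e_j}{1+i\eta}\Big)+O^*(h^{\nu_d}),\tag{4.4}$$

uniformly over compact sets of $\beta'$.

Since $|e_j|\le\ell^2$, expression (4.4) is $\beta'+o(1)$ w.o.p. By monotonicity, the calibrated level $\beta^*$ then stays in a compact subset of $(0,1)$. Evaluating (4.4) at $\beta^*-h^7$ and $\beta^*+h^7$, and inverting by (3.7), gives

$$(1+(i-1)\eta)\,t_{\beta^*,h}=(1+i\eta)\,t_{\beta,h}-\eta e_j+O^*(h^{\nu_d}).$$

Substituting this in (4.3) for $c_i(\beta^*;\mathcal Z_j)$ proves (4.3) for $i+1$.

By (4.3) and (3.8), the inequality $T_0\le c_k(\beta)$ becomes

$$(1+k\eta)\,e_0\le(1+(k-1)\eta)\,t_{\beta,h}+O^*(h^{\nu_d}).$$

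This gives (4.1). A Taylor expansion and $t_{\beta,h}=t_\beta+O^*(h^4)$ give (4.2). Subtracting (4.3) at the two endpoints gives the ratio of lengths. ∎

The coefficient in (4.2) does not depend on $k$, and it vanishes only at $\beta=F(b)$. Equation (4.3) shows why calibration has no effect on it. Each round widens the interval by a fraction of about $h^2$, which is the amount needed. But it also moves the interval by a further $-h^2e_0$, away from the realized error. To leading order the two effects cancel.

There is a gain at the next order. The ratio in (4.1) equals $1/(1+h_k^2)$, where

$$h_k^{-2}=h^{-2}+k-1.$$

In this sense a round of calibration adds one to $h^{-2}$. If $p+q\ge6$ we may take $\nu>4$, and (4.1) then shows that each round changes the one-sided coverage by $t_\beta F'(b+t_\beta)h^4+o(h^4)$.

### 4.2 Joint calibration

For a given $\alpha$, write $t_-=t_{\alpha/2}$, $t_+=t_{1-\alpha/2}$ and $F'_\pm=F'(b+t_\pm)$. Put

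$$A=F'_+t_+-F'_-t_-,\qquad B=F'_--F'_+,\qquad\bar t=(t_++t_-)/2.$$

By (4.2), every $I_k(\alpha)$ misses with probability $\alpha+Ah^2+o(h^2)$. We have $A>0$ whenever $t_-<0<t_+$, and so for all small $\alpha$. The intervals then under-cover.

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold, and fix $k\ge1$ and $\alpha\in(0,1)$. In the smoothing range,*

$$\Pr(T_0\notin J_k(\alpha))=\begin{cases}\alpha+A\,h^2\pm h^\mu,&k=1,\\ \alpha-B\bar t\,h^2\pm h^\mu,&k\ge2.\end{cases}$$

*As functions of $\alpha\in(0,1)$, both $A$ and $B\bar t$ have only isolated zeros.*

**Proof:** We claim that for $i+j\le k$, uniformly over compact sets of $\alpha$, the upper and lower endpoints of $J_i(\alpha;\mathcal Z_j)/\sigma_n$ are

$$b+t_\pm-\eta e_j\pm\eta\,\frac{\gamma_i+\lambda_ie_j}{2F'_\pm}+O^*(h^{\mu_d}).\tag{4.5}$$

Here the signs are taken together, and $\gamma_i,\lambda_i$ are smooth functions of $\alpha$. For $i=1$, (4.3) gives the claim with $\gamma_1=\lambda_1=0$.

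Assume (4.5) for $i$. Apply it at level $j+1$, use (3.8), and solve for $e_{j+1}$. The error $T_{j+1}$ is covered when $e_{j+1}$ lies between the two values

$$t_\pm+\eta\Big(e_j-t_\pm\pm\frac{\gamma_i+\lambda_it_\pm}{2F'_\pm}\Big)+O^*(h^{\mu_d}).$$

By (3.6), (3.9) and a Taylor expansion of $F$,

$$\hat\alpha_i(\alpha;\mathcal Z_j)=\alpha+\eta\,(A+Be_j-\gamma_i-\lambda_i\bar t\,)+O^*(h^{\mu_d}).\tag{4.6}$$

The bracket and its derivative in $\alpha$ are $O(\ell^2)$, and $\hat\alpha_i$ is monotone. Hence

$$\alpha^*=\alpha-\eta\,(A+Be_j-\gamma_i-\lambda_i\bar t\,)+O^*(h^{\mu_d}).$$

Since $dt_\pm/d\alpha=\mp1/(2F'_\pm)$, substituting $\alpha^*$ in (4.5) proves the claim for $i+1$, with

$$\gamma_{i+1}=A-\lambda_i\bar t,\qquad\lambda_{i+1}=\lambda_i+B.$$

The calculation leading to (4.6) applies also to $T_0$, with $e_{-1}=0$. So the coefficient of $h^2$ in the true miss probability is $A-\gamma_k-\lambda_k\bar t$. This equals $A$ for $k=1$, and $(\lambda_{k-1}-\lambda_k)\bar t=-B\bar t$ for $k\ge2$.

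By Lemma 3.2, the functions $A$, $B$ and $\bar t$ are analytic in $\alpha$. We have seen that $A$ is not identically zero. Also $\bar t\to\infty$ as $\alpha\to0$, and $d\bar t/d\alpha=-B/(4F'_+F'_-)$. Thus neither $\bar t$ nor $B$ is identically zero, and all the zeros are isolated. ∎

If $F$ were symmetric, one round of joint calibration would remove the $h^2$ term. What remains is due to the asymmetry of the DEA limit law, and further rounds do not change it.

## 5 Correcting for the Smoothing Parameter

Equation (4.3) suggests widening the interval without moving it. Let $\hat b$ be the trimmed mean of the first-level bootstrap distribution,

$$\hat b=\frac1{1-2\iota}\int_\iota^{1-\iota}c_1(\beta)\,d\beta,\qquad\iota=h^6/100.$$

The trimming guards against rare resamples with an infeasible linear program, and the constant 100 is immaterial. Define

$$\tilde c(\beta)=\hat b+(1+h^2)\,\big(c_1(\beta)-\hat b\big).\tag{5.1}$$

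The corresponding confidence interval for $\theta_0$ is

$$\Big[\frac{\hat\theta_0}{1+\tilde c(1-\alpha/2)},\ \frac{\hat\theta_0}{1+\tilde c(\alpha/2)}\Big].$$

It uses only the replications already computed for $J_1$.

**Theorem 5.1.** *Let Assumptions 2.1–2.4 hold, and fix $\beta\in(0,1)$ and $2<\mu<\min\{2+d/2,\,4\}$. In the smoothing range,*

$$\Pr(T_0\le\tilde c(\beta))=\beta\pm h^\mu.$$

**Proof:** Condition on $\mathcal G_0$. By (3.8), outside an event of negligible conditional probability, $T_1/\sigma_n$ differs negligibly from $Y=b+e_1-\eta e_0$. So, up to a negligible amount, its quantile at any level in $[\iota,1-\iota]$ lies between quantiles of $Y$ at negligibly different levels. Since $|Y|\le2\ell^2$, it follows that $\hat b/\sigma_n=E(Y\mid\mathcal G_0)+O^*(h^6)$.

By (3.6) and (3.9), the conditional distribution function of $e_1$ is uniformly within $O^*(h^{\mu_d})$ of $\Phi_0$. Both laws are supported in $[-\ell^2,\ell^2]$, so $E(e_1\mid\mathcal G_0)=O^*(h^{\mu_d})$. Thus $\hat b/\sigma_n=b-\eta e_0+O^*(h^{\mu_d})$, and (4.3) gives

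$$\tilde c(\beta)/\sigma_n=b+(1+\eta)\,t_\beta-\eta e_0+O^*(h^{\mu_d}).$$

The inequality $T_0\le\tilde c(\beta)$ becomes $(1+\eta)e_0\le(1+\eta)t_\beta+O^*(h^{\mu_d})$. It has probability $\beta+O^*(h^{\mu_d})$. ∎

The other use of the inner loop is to choose $h$ by minimizing $|\hat\alpha_1(\alpha)-\alpha|$.

**Corollary 5.2.** *Let Assumptions 2.1–2.4 hold, and fix $\alpha,\varrho\in(0,1)$. There is $\vartheta>0$ with the following property. Consider finite grids $h_1,\varrho h_1,\varrho^2h_1,\dots$, with $h_1\to0$ as $n\to\infty$ and all elements at least $\omega_n^\vartheta$. With probability tending to one, $|\hat\alpha_1(\alpha)-\alpha|$ is minimized at the smallest element of the grid.*

**Proof:** Put $V_n=A+B(T_0/\sigma_n-b)$, which does not depend on $h$. By (4.6) and (3.8), in the smoothing range,

$$\hat\alpha_1(\alpha)-\alpha=h^2(V_n\pm h^{1/3})$$

with probability at least $1-h$. This holds on the whole grid with probability at least $1-h_1/(1-\varrho)$. The criterion then decreases strictly along the grid, provided $|V_n|>h_1^{1/3}(1+\varrho^2)/(1-\varrho^2)$.

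By Proposition 3.4, $T_0/\sigma_n$ converges in law to the continuous distribution $F$. If $B=0$, then $A=F'_+(t_+-t_-)>0$. Whether or not $B=0$, the limit law of $V_n$ therefore has no atom at zero, and the last condition holds with probability tending to one. ∎

## 6 Summary and Conclusions

Frontier smoothing passes a fraction $h^2$ of each level's centered estimation error to the next level, with the sign reversed. For a smooth, strictly curved frontier and bandwidths in the range (2.2), this determines the leading coverage error of the KSW bootstrap. Apart from isolated nominal levels, no fixed number of calibration rounds of either kind reduces its order. The rescaling (5.1) does, and needs no inner loop.

The results are asymptotic, and the constants $\vartheta$ and $h_0$ in (2.2) are not explicit. They do not cover bandwidths near one, or bandwidths so small that other errors dominate. Nor do they cover a data-dependent $\tau$ or a depth of iteration that grows with $n$. We have not evaluated $A$ and $B\bar t$ numerically or run simulations, so the size of the gain in samples of practical size remains to be measured.

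## Appendix A: Details of the Coupling

We prove (3.11) under (3.1). Put $\rho_j=h^{-2(k+1-j)}$ and $\Delta=\omega_n^{1/(2d)}$. The numbers $\tau$, $\epsilon$, $\sigma_n/\tau$, $1/n$ and $\Delta$ are negligible, and remain so when multiplied by any power of $1/h$.

Let $\hat g_j$ be the DEA frontier of $\mathcal Z_j$. Let $g_0=g$ and $g_{j+1}=\hat g_j^{(h)}$ be the frontiers from which the samples are generated. Each $g_j$ has the ray property, and $\mathcal Z_j$ lies on or above it.

At level $j$, use the coordinates $(w,v)$ given by

$$z=\epsilon Mw,\qquad u=u_j+h^j\nabla g(0)'z+\epsilon^2(|w|^2+v).$$

Let $G_j(w)$ and $K_j(w)$ be the $v$-coordinates of $g_j$ and $\hat g_j$. The offsets are $u_0=g(0)$ and $u_{j+1}=u_j+(1-\eta)\epsilon^2K_j(0)$. Substitution in step [2] of Algorithm #1 gives

$$G_{j+1}(w)=\eta K_j(w/h)\quad\text{wherever the right side is finite.}\tag{A.1}$$

Since $g_{j+1}(0)=\hat g_j(0)$, we also have

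$$T_j=\epsilon^2[K_j(0)-G_j(0)]/g_j(0).\tag{A.2}$$

We construct the levels successively so that the following statements hold w.o.p.

**(a)** $G_j(w)-\eta\xi_{j-1}(w/h)$ is negligible, uniformly on $|w|\le2\rho_j$. Also $g_j-g(0)$ is uniformly negligible there.

**(b)** Let $t$ be any given non-random sequence with $t/\tau\to1$. Over each cube of the $\Delta$-grid in $\mathbb R^d$ that meets $\{|w|\le\rho_j\}$, the number of points of $\mathcal Z_j$ with $g_j(Z)/U\ge1-t$ is $t\Delta^d/\sigma_n$, up to a uniformly negligible relative error.

**(c)** $\mathcal Z_j$ and $\mathcal P_j$ have the same number of points in each cell of the $\Delta$-grid in $\mathbb R^{d+1}$ that meets $\{|w|\le\rho_j,\ |v|\le2\ell^2\}$.

**(d)** $K_j-\xi_j$ is negligible, uniformly on $|w|\le\rho_j/4$.

Relation (3.11) follows from (A.2), (a) and (d). In proving the statements at level $j$, we assume them at level $j-1$.

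*Proof of (a).* For $j=0$, the region lies within $|z|\le\tau^{1/4}$, and Taylor's theorem gives $|G_0(w)|\le C\omega_n|w|^2$. For $j\ge1$, use (A.1) and the previous (d), noting that $2\rho_j/h=2h\rho_{j-1}$. The assertion about $g_j$ follows because $\epsilon$ is negligible.

*Proof of (b).* For $j=0$, the intensity of the sample in $(w,v)$-coordinates is $f/f_0$. This differs negligibly from one on the region concerned. So each count is binomial with the stated mean, up to a negligible relative error.

That mean is at least a constant times $\omega_n^{-1/2}$. By Chernoff's bound, a relative deviation of $\omega_n^{1/8}$ has probability at most $2\exp(-c'\omega_n^{-1/4})$. There are at most $\omega_n^{-1}$ cubes, so a union bound applies.

For $j\ge1$, the previous (a) and (d) give $|\hat\delta_i-g_{j-1}(Z_i)/U_i|\le2\sigma_n\ell^2$ for the points of $\mathcal Z_{j-1}$ over these cubes. This is negligible relative to $\tau$. Applying the previous (b) at $t-2\sigma_n\ell^2$ and $t+2\sigma_n\ell^2$ shows that the number $N(t)$ of points over a cube with $\hat\delta_i\ge1-t$ also has the stated size.

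Given $\mathcal G_{j-1}$, the count in the resample is binomial. Its mean is $N(t)$ if $t\ge\tau$, and $(t/\tau)N(\tau)$ if $t<\tau$. Chernoff's bound applies as before.

*Proof of (c).* We first compare expected cell counts. For $j=0$, the sum over cells of their absolute differences is negligible, by (a) and the bound on $f/f_0$.

For $j\ge1$, condition on $\mathcal G_{j-1}$. Only indices with $\hat\delta_i\ge1-\tau$ can produce a point in the cells, since $\tau/\sigma_n\gg\ell^2$. Each such index is drawn once on average. Within the cells, its height has density $\sigma_n/\tau$ above $G_j$, up to a negligible relative error. By the proof of (b), there are $\tau\Delta^d/\sigma_n$ such indices over each cube, to the same accuracy.

The function $|w|^2+K_{j-1}(w)$ is convex and bounded by a power of $1/h$ on $|w|\le\rho_{j-1}/4$. On $|w|\le\rho_{j-1}/5$ it is therefore Lipschitz, with a constant of the same kind. By (A.1) and (a), the functions $G_j$ and $\eta\xi_{j-1}(\cdot/h)$ differ negligibly from a common constant over each cube.

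Hence, in the column of cells over a cube, the absolute differences between the expected counts of $\mathcal Z_j$ and $\mathcal P_j$ sum to $\Delta^d$ times a negligible number. The sum over all columns is negligible.

At every level the sample counts are multinomial, conditionally on the past. Let $\pi$ be the probability that one draw falls in the cells. By Le Cam's inequality, the counts are within $n\pi^2$ in total variation of independent Poisson counts with the same means. This is negligible, since $n\pi$ is bounded by a power of $1/h$. So the laws of the two count vectors are at a negligible total variation distance.

Couple the two vectors maximally, given the past. Then complete $\mathcal Z_j$ and $\Pi_j$ from their respective conditional laws, and let $\mathcal G_j$ be generated by everything constructed so far. This proves (c) and preserves both conditional marginal laws. In particular, $\Pi_j$ is independent of $\mathcal G_{j-1}$.

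*Proof of (d).* Write $\rho=\rho_j$ and let $|w_0|\le\rho/4$. Since $\eta\xi_{j-1}<1$, the points of $\Pi_j$ in (3.3) belong to $\mathcal P_j$. By (a) and (c), both $\mathcal P_j$ and $\mathcal Z_j$ are full at $w_0$. Lemma 3.1 then shows that $\kappa(\mathcal Z_j,w_0)-\xi_j(w_0)$ is uniformly negligible.

It remains to show that $K_j(w_0)=\kappa(\mathcal Z_j,w_0)$. The inequality "$\le$" is immediate, since (2.1) has more constraints. For the converse, take the optimal pair $(a,s)$ of Lemma 3.1 and the plane

$$L(w)=2w_0'w-|w_0|^2+a+s'(w-w_0).$$

By Lemma 3.1 and (a), $L(w)\le|w|^2+v$ at all sample points with $|w|\le\rho$. Also $L(0)\le\ell^2$ and $|\nabla L|\le\rho/2+\ell$. For $|w|=\rho$ and $t\ge1$, the ray property and (a) give

$$|tw|^2+G_j(tw)\ge-1+t(\rho^2-2)>\ell^2+t\rho(\rho/2+\ell)\ge L(tw).$$

So the plane lies below all the remaining sample points as well.

Finally, its slope in $(z,u)$-coordinates differs negligibly from $h^j\nabla g(0)$. The set $S$ is convex, contains $0$, and has $\nabla g(0)$ in its interior. It therefore contains a ball about $h^j\nabla g(0)$ of radius proportional to $h^j$. The plane is feasible in (2.1), which proves (d). ∎
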